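\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\pair}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\title{From nearly optimal p-values\\to nearly optimal probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An idealized label-conditional conformal predictor is known to be optimal
  exactly when it ranks objects by their true conditional probabilities.
  This paper finds the exact modulus of stability of that theorem,
  for every Csisz\'ar divergence and every criterion that sums a convex increasing function of the p-values.
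  The bounds hold for all sizes of the training set
  and do not depend on the number of labels or on their frequencies.
\end{abstract}

\section{Introduction}

A conformal transducer is usually judged by how small its p-values are,
and a probabilistic predictor by how close it comes to the true conditional probabilities $Q(y\mid x)$.
Vovk, Petej, and Fedorova (\cite{VPF}, Theorem~1) connected the two goals.
For a finite observation space and an infinite training sequence,
they showed that a label-conditional conformity measure is optimal
under any one of four criteria of efficiency (S, N, OF, and OE)
if and only if it refines $Q(y\mid x)$.
They then argued heuristically that the p-values of a \emph{nearly} optimal transducer
can be calibrated into good probabilities.
Their theorem does not cover this step,
since it says nothing about a transducer that misses the optimum, however narrowly.

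This paper replaces that theorem by an exact quantitative version
(Theorem~\ref{thm:main} in Sect.~\ref{sec:main}).
The object space, the conformity measure, and the length of the training sequence are arbitrary.
Suppose, for example, that the expected sum of the p-values exceeds its ideal value by $\Delta$.
Then an explicit monotone transformation of the p-values is, on average, within
\[
  \sqrt{2\Delta/3}\ \text{ in total variation}
  \quad\text{and}\quad
  \sqrt{2\Delta}\ \text{ in Kullback--Leibler divergence}
\]
of the true conditional probabilities, and neither constant can be lowered.
We find the best bound for every $\Delta$, for every Csisz\'ar divergence,
and with the sum $\sum_yp^y$ replaced by $\sum_y\phi(p^y)$ for any convex increasing $\phi$.
All these bounds follow from one inequality (Lemma~\ref{lem:key}),
which shows that the worst case is the one where the object determines the label.
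Setting $\Delta=0$ gives back the theorem of \cite{VPF}.

In Sect.~\ref{sec:loss} we deduce bounds on the log and Brier losses
and show that no other way of turning p-values into probabilities has a better guarantee,
even if it knows $Q$ and treats all labels jointly.
In Sect.~\ref{sec:calibration} the transformation is estimated from unlabelled objects,
which gives a finite-sample guarantee for a version of the algorithm of \cite{VPF}.

\subsection*{Comparisons with related work}

The optimality of ranking by $Q(y\mid x)$ is a form of the Neyman--Pearson lemma
and appears in \cite{DIM,VNFPG,SLW}.
Tibshirani, Barber, and Ramdas \cite{TBR} prove a finite-sample version for marginal coverage,
in which the competitors are all predictors valid under exchangeability.
These results identify the optimum; our subject is what follows from being close to it.

For a single label, the S criterion is an affine function of the area under the ROC curve (AUC).
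It is known that a calibrated score with optimal AUC is the true conditional probability \cite{Menon,Wuthrich}.
The closest quantitative result we know of is due to Narasimhan and Agarwal \cite{NA}.
In a binary problem with class probability $\pi$,
they bound the excess square loss of a monotonically calibrated score with AUC regret $R$ by $\sqrt{8\pi(1-\pi)R}$.
In that special case our result replaces $8$ by the optimal $2/3$
and bounds the $L^1$ error at the same rate (Remark~\ref{rem:AUC}),
whereas a bound on the square loss controls the $L^1$ error only at the rate $R^{1/4}$.

Several of our tools are borrowed.
Calibration by a concave majorant is the population form of the method of \cite{VPF}
and of isotonic calibration \cite{FN}.
Writing a ranking regret as an integral over inverted pairs follows \cite{CLV}.
The example in Sect.~\ref{sec:loss} uses the complete mixability of the uniform distribution (see \cite{WW}).
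Sect.~\ref{sec:calibration} uses Schervish's decomposition of proper losses \cite{Schervish},
a version of which is applied to prediction sets in \cite{ZB}.
Finite-sample bounds for calibration by Grenander's estimator in multiple testing are given in \cite{WS}.

\section{Criteria of efficiency for valid systems of p-values}
\label{sec:criteria}

The object space $\XX$ is any measurable space, and the label space $\YY$ is finite.
The test observation $(X,Y)$ has distribution $Q$.
We set
\[
  \pi_y:=\Prob(Y=y),\qquad q_y:=Q(y\mid X),
\]
assume $\pi_y>0$ for all $y$,
and write $\Prob_y$ and $\Expect_y$ for probability and expectation given $Y=y$.
Let $T$ be a random element independent of $(X,Y)$.
It contains the training data and any random numbers,
and we enlarge it whenever a new random number is needed.
A \emph{valid system of p-values} is a family of measurable functions $p^y=p^y(T,X)\in[0,1]$, $y\in\YY$,
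such that each $p^y$ is uniform on $[0,1]$ under $\Prob_y$.
Its prediction sets are $\Gamma^\epsilon:=\{y\mid p^y>\epsilon\}$.

There are two standard examples \cite{VGS,VPF};
in both, $\tau$ is an independent uniform random number in $[0,1]$.
\begin{itemize}
\item
  A \emph{label-conditional conformal transducer} is given independent training observations
  $z_i=(x_i,y_i)\sim Q$, $i=1,\ldots,l$.
  It applies a permutation-equivariant map (the conformity measure) to $(z_1,\ldots,z_l,(X,y))$,
  obtains scores $\alpha_1,\ldots,\alpha_{l+1}$, and outputs
  \begin{equation}\label{eq:real}
    p^y:=\frac{|\{i\in I_y\mid\alpha_i<\alpha_{l+1}\}|+\tau\,|\{i\in I_y\mid\alpha_i=\alpha_{l+1}\}|}{|I_y|},
  \end{equation}
  where $I_y:=\{i\le l\mid y_i=y\}\cup\{l+1\}$.
\item
  For a real function $h$ of $(T,X)$ with distribution function $H$ under $\Prob_y$,
  the \emph{smoothed rank}
  \[
    R_y(h):=(1-\tau)H(h-)+\tau H(h)
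  \]
  is uniform under $\Prob_y$.
  The \emph{idealized transducer} of a measurable function $A:\XX\times\YY\to\mathbb{R}$
  (an idealized conformity measure) outputs $p^y:=R_y(A(X,y))$.
\end{itemize}

Our benchmark is the idealized transducer $p^y_*:=R_y(q_y)$, with prediction sets $\Gamma_*^\epsilon$.
The criteria S, N, OF, and OE are, respectively,
\[
  \Expect\sum_yp^y,\qquad
  \Expect|\Gamma^\epsilon|,\qquad
  \Expect\sum_{y\ne Y}p^y,\qquad
  \Expect|\Gamma^\epsilon\setminus\{Y\}|.
\]
The \emph{excess} of a system under a criterion is its value minus the value for the benchmark.
We write $\Delta$ for the S excess and $d(\epsilon)$ for the N excess.

By a \emph{convex criterion} we mean a continuous, strictly increasing, convex function $\phi$ on $[0,1]$
with $\phi(0)=0$.
We set
\[
  \Delta_\phi:=\Expect\sum_y\bigl(\phi(p^y)-\phi(p_*^y)\bigr)=\int_0^1d(\epsilon)\dd\phi(\epsilon),
  \qquad
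  \Phi(u):=\int_0^u\phi(t)\dd t.
\]
The S criterion is the case $\phi(p)=p$.

\section{Nearly optimal p-values for a known probability distribution}
\label{sec:main}

Let $g_y$ be the left derivative on $(0,1]$ of the least concave majorant
of the function $\epsilon\mapsto\Prob(p^y\le\epsilon)$ on $[0,1]$, and let $g_y(0):=\infty$.
The \emph{calibrated p-values} are
\begin{equation}\label{eq:f}
  f_y:=\pi_y/g_y(p^y).
\end{equation}
Thus $f_y$ is a nondecreasing function of $p^y$.
Lemma~\ref{lem:cal} below shows that $f_y\in[0,1]$ and $\Expect(q_y\mid f_y)=f_y$.

Let $F:[0,\infty)\to[0,\infty)$ be continuous and convex, with $F(1)=0$.
The corresponding \emph{Csisz\'ar divergence} is
\[
  D_F(q\,\|\,f):=\sum_yf_yF(q_y/f_y).
\]
Terms with $f_y=0$ are set to $0$ (for them $q_y=0$ almost surely).
For $s\ge1$ put
\[
  \Lambda(s):=\frac{F(s)}{s}+\Bigl(1-\frac1s\Bigr)F(0)=\frac{F(s)-F(0)}{s}+F(0).
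\]
This function is nondecreasing, is locally Lipschitz, and vanishes at $1$.
Hence $\Lambda(s)=\int_1^sw$ for a \emph{weight} $w\ge0$.
Define
\begin{equation}\label{eq:psi}
  \psi_{F,\phi}(t):=\sup\left\{\int_1^\infty v(s)w(s)\dd s\;\middle|\;\int_1^\infty\Phi(v(s))\dd s\le t\right\},
\end{equation}
where $v$ ranges over the nonincreasing functions $[1,\infty)\to[0,1]$.
Notice that $\psi_{F,\phi}(0)=0$.

If $w$ is nonincreasing, the supremum is easy to find.
For $\theta>0$,
\begin{equation}\label{eq:vtheta}
  v_\theta(s):=\phi^{-1}\bigl(\min(\theta w(s),\phi(1))\bigr)
\end{equation}
maximizes $\theta w(s)u-\Phi(u)$ over $u\in[0,1]$ for each $s$.
So $v_\theta$ attains the supremum for $t=\int_1^\infty\Phi(v_\theta)$, whenever this is finite.
For the S criterion $v_\theta=\min(1,\theta w)$, and integration gives Table~\ref{tab:psi}.

\begin{table}[tb]
\caption{The function $\psi_{F,\phi}(\Delta)$ for the S criterion}
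\label{tab:psi}
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{r|c|c|c|c|c}
  \hline
  divergence & $F(u)$ & $w(s)$ & $\Delta_0$ & $\Delta\le\Delta_0$ & $\Delta\ge\Delta_0$\\
  \hline\hline
  Kullback--Leibler & $u\ln u-u+1$ & $s^{-1}$ & $\frac12$ & $\sqrt{2\Delta}$ & $1+\ln(\Delta+\frac12)$\\
  squared Hellinger & $\frac12(\sqrt u-1)^2$ & $\frac12s^{-3/2}$ & $\frac14$ & $\frac12\sqrt{\Delta}$
    & $1-\frac34\sqrt{\frac{3}{4\Delta+2}}$\\
  total variation & $\frac12|u-1|$ & $s^{-2}$ & $\frac16$ & $\sqrt{2\Delta/3}$ & $1-\frac{8}{9(2\Delta+1)}$
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{thm:main}
  Let $D_F$ be a Csisz\'ar divergence and $\phi$ a convex criterion.
  \begin{itemize}
  \item[\rm(a)]
    For every valid system of p-values,
    the OF excess equals $\Delta=\int_0^1d(\epsilon)\dd\epsilon$, the OE excess equals $d(\epsilon)$, and
    \[
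      0\le d(\epsilon)\le\sqrt{2|\YY|\Delta/\epsilon},\qquad\epsilon\in(0,1).
    \]
  \item[\rm(b)]
    For every valid system of p-values,
    \[
      \Expect D_F(q\,\|\,f)\le\psi_{F,\phi}(\Delta_\phi).
    \]
  \item[\rm(c)]
    The bound in {\rm(b)} is exact.
    For every $t\ge0$, $\psi_{F,\phi}(t)$ is the supremum of $\Expect D_F(q\,\|\,f)$
    over all finite $\XX$ and $\YY$, all $Q$, and all idealized transducers with $\Delta_\phi\le t$.
  \end{itemize}
\end{theorem}

The proof uses four lemmas.
In the first three we fix a label $y$
and drop it from $\pi_y$, $q_y$, $p^y$, $p_*^y$, $g_y$, $f_y$, and $R_y$.
Let $\omega:=1_{\{Y=y\}}$, so that $\Expect(\omega\mid T,X)=q$.
A function $h$ of $(T,X)$ with values in $[0,1]$ is \emph{calibrated} (for $y$) if $\Expect(\omega\mid h)=h$.
For example, $q$ is calibrated.
For a calibrated $h$ and $s\ge0$ put
\[
  e_h(s):=\Prob_y(sh\le1),\qquad
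  K_h(s):=\int_0^se_h=\Expect_y\min(s,1/h)=\frac1\pi\Expect\min(sh,1).
\]

\begin{lemma}\label{lem:rank}
  If $h$ is calibrated and $\epsilon\in[0,1]$, then
  \[
    \frac1\pi\Prob(R(h)>\epsilon)=\int_0^\infty(e_h(s)-\epsilon)^+\dd s=\sup_{s\ge0}\bigl(K_h(s)-s\epsilon\bigr),
  \]
  and the supremum is attained at any $s$ with $e_h(s)=\epsilon$.
  Moreover, $\Expect\phi(R(h))=\pi\int_0^\infty\Phi(e_h(s))\dd s$.
\end{lemma}

\begin{proof}
  Since $\Prob_y(h=0)=0$, we have $R(h)=0$ when $h=0$.
  Calibration then gives
  \[
    \frac1\pi\Prob(R(h)>\epsilon)=\Expect_y\bigl(h^{-1}1_{\{R(h)>\epsilon\}}\bigr)
    =\int_0^\infty\Prob_y\bigl(sh\le1,\ R(h)>\epsilon\bigr)\dd s.
  \]
  The event $\{sh\le1\}$ is contained in $\{R(h)\le e_h(s)\}$, and both have $\Prob_y$-probability $e_h(s)$.
  So the integrand equals $(e_h(s)-\epsilon)^+$.
  The claims about the supremum hold because $e_h$ is nonincreasing.
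  The last claim follows by integrating with respect to $\mathrm{d}\phi(\epsilon)$.
\end{proof}

For a valid p-value $p$ and $s\ge0$ put
\begin{equation}\label{eq:K}
  K(s):=\min_{\epsilon\in[0,1]}\Bigl(s\epsilon+\frac1\pi\Prob(p>\epsilon)\Bigr)
  =\frac1\pi\min_{\epsilon\in[0,1]}\Expect\bigl(sq1_{\{p\le\epsilon\}}+1_{\{p>\epsilon\}}\bigr).
\end{equation}
The function being minimized is lower semicontinuous, so it has a largest minimizer, which we denote $e(s)$.

\begin{lemma}\label{lem:cal}
  The variable $f$ takes values in $[0,1]$, is calibrated, and satisfies
  \begin{equation}\label{eq:switch}
    sf\le1\iff p\le e(s),\qquad s>0.
  \end{equation}
  For all $\epsilon\in[0,1]$,
  both $\Prob(p_*>\epsilon)$ and $\Prob(R(f)>\epsilon)$ are at most $\Prob(p>\epsilon)$.
\end{lemma}

\begin{proof}
  The point $e(s)$ is the largest maximizer of the upper semicontinuous function
  $\Prob(p\le\epsilon)-s\pi\epsilon$, and therefore also of its least concave majorant.
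  Hence $g(u)\ge s\pi$ if and only if $u\le e(s)$.
  This is the usual switch relation \cite{GJ}, and it gives \eqref{eq:switch}.

  The second expression in \eqref{eq:K} shows that $K\ge K_q$.
  In particular $K(1)\ge1$, which is the value at $\epsilon=1$.
  So $e(1)=1$ and $f\le1$.

  The function $K$ is concave and Lipschitz, $K(0)=0$, and $e(s)$ is a supergradient of $K$ at $s$.
  By \eqref{eq:switch} and validity, $e(s)=\Prob_y(sf\le1)$.
  Thus $K(s)=\int_0^se=\Expect_y\min(s,1/f)$, and for all $s>0$
  \[
    \Prob(sf>1)=\Prob(p>e(s))=\pi\bigl(K(s)-se(s)\bigr)=\Expect\bigl(\omega f^{-1}1_{\{sf>1\}}\bigr).
  \]
  It follows that $\Expect(\omega\mid f)=f$ on $\{f>0\}$.
  The same is true on $\{f=0\}=\{p=0\}$, because $\Prob_y(p=0)=0$.
  So $f$ is calibrated and $K_f=K$.

  Finally, $\Prob(p>\epsilon)/\pi\ge\sup_s(K(s)-s\epsilon)$ by \eqref{eq:K}.
  Since $K=K_f\ge K_q$, the last claim follows from Lemma~\ref{lem:rank}.
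\end{proof}

The next step replaces the noisy label $\omega$
by the family of noise-free labels $1_{\{q>c\}}$, $c\in[0,1]$.
Using a regular conditional distribution of $q$ given $f$, put
\[
  \mu_c:=\Prob(q>c\mid f),\qquad
  v_y(s):=\frac1\pi\int_0^1\Expect\bigl(\mu_c1_{\{s\mu_c<1\}}\bigr)\dd c,\quad s\ge1.
\]
We have $\int_0^1\mu_c\dd c=\Expect(q\mid f)=f$ and $\Expect f=\pi$.
So $v_y$ takes values in $[0,1]$, and it is clearly nonincreasing.
It depends on neither $F$ nor $\phi$.

\begin{lemma}\label{lem:key}
  For all $\phi$ and $F$,
  \begin{align}
    \Expect\phi(p)-\Expect\phi(p_*)&\ge\pi\int_1^\infty\Phi(v_y(s))\dd s,\label{eq:key1}\\
    \Expect\bigl(fF(q/f)\bigr)&\le\pi\int_1^\infty v_y(s)w(s)\dd s.\label{eq:key2}
  \end{align}
\end{lemma}

\begin{proof}
  There is a measure $\lambda$ on $[0,1)$ such that $\phi(u)=\int(u-a)^+\lambda(\mathrm{d}a)$,
  and then $\Phi(u)=\frac12\int((u-a)^+)^2\lambda(\mathrm{d}a)$.
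  So for \eqref{eq:key1} it suffices to show that, for each $a\in[0,1)$,
  \begin{equation}\label{eq:hinge}
    \Expect(p-a)^+-\Expect(p_*-a)^+\ge\frac\pi2\int_1^\infty\bigl((v_y(s)-a)^+\bigr)^2\dd s.
  \end{equation}

  Let $\tilde p:=R(f)$, computed with a new random number $\tilde\tau$,
  and let $C:=\{\tilde p>a\}$, so that $\Prob_y(C)=1-a$.
  Define $p^\circ$ by sorting the event $C$ according to $q$.
  Namely, $p^\circ:=\tilde p$ outside $C$, and $p^\circ:=a+(1-a)R^C(q)$ on $C$,
  where $R^C$ is the smoothed rank with respect to $\Prob_y(\cdot\mid C)$,
  computed with another new random number.
  Then $p^\circ$ is uniform under $\Prob_y$.
  By Lemma~\ref{lem:cal}, applied to $p$ and to $p^\circ$,
  the left-hand side of \eqref{eq:hinge} is at least
  \[
    J:=\Expect(\tilde p-a)^+-\Expect(p^\circ-a)^+.
  \]

  Let primes refer to an independent copy of all our random variables.
  Write $\pair{\xi}:=\Expect(\xi1_C1_{C'})$ and $\chi(u,u'):=1_{\{u<u'\}}+\frac121_{\{u=u'\}}$,
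  so that $\chi(u,u')+\chi(u',u)=1$.
  For $u\in(a,1]$, the uniformity of $\tilde p$ under $\Prob_y$ gives
  $\pi(u-a)=\Expect(q1_C\chi(\tilde p,u))$.
  Therefore
  \[
    \pi\Expect(\tilde p-a)^+=\pair{q\,\chi(\tilde p,\tilde p')}.
  \]
  Averaging over the random number in $R^C$ and then using symmetry twice,
  \[
    \pi\Expect(p^\circ-a)^+=\pair{q\,\chi(q,q')}=\tfrac12\pair{\min(q,q')}
    =\pair{\min(q,q')\,\chi(\tilde p,\tilde p')}.
  \]
  Subtracting,
  \[
    \pi J=\pair{(q-q')^+\chi(\tilde p,\tilde p')}
    =\int_0^1\pair{\mu_c(1-\mu'_c)\,\chi(\tilde p,\tilde p')}\dd c.
  \]
  In the last step we wrote $(q-q')^+=\int_0^11_{\{q>c\}}1_{\{q'\le c\}}\dd c$
  and conditioned on $(f,\tilde\tau,f',\tilde\tau')$,
  which determines $\tilde p$, $\tilde p'$, $1_C$, and $1_{C'}$.

  For all $\mu,\mu'\in[0,1]$,
  \[
    \mu(1-\mu')\ge\min(\mu,\mu')-\mu\mu'=\int_1^\infty\mu1_{\{s\mu<1\}}\,\mu'1_{\{s\mu'<1\}}\dd s.
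  \]
  The right-hand side is symmetric, so after substituting it we may replace $\chi$ by $\frac12$.
  The independence of the two copies and Jensen's inequality in $c$ give
  \begin{align*}
    \pi J&\ge\frac12\int_1^\infty\!\int_0^1\Bigl(\Expect\bigl(1_C\,\mu_c1_{\{s\mu_c<1\}}\bigr)\Bigr)^2\dd c\dd s\\
    &\ge\frac12\int_1^\infty\Bigl(\int_0^1\Expect\bigl(1_C\,\mu_c1_{\{s\mu_c<1\}}\bigr)\dd c\Bigr)^2\dd s.
  \end{align*}
  The last inner integral is nonnegative and is at least
  $\pi v_y(s)-\Expect((1-1_C)f)=\pi(v_y(s)-a)$.
  This proves \eqref{eq:hinge}.

  We turn to \eqref{eq:key2}.
  For each $c$ we have $\Prob(q>c,\ \mu_c=0)=0$.
  So, almost surely on $\{f>0\}$, the function $c\mapsto1_{\{q>c\}}/\mu_c$
  has mean $q/f$ under the probability measure $\mu_c\dd c/f$ on $[0,1]$.
  By Jensen's inequality,
  \[
    fF(q/f)\le\int_0^1\mu_cF\bigl(1_{\{q>c\}}/\mu_c\bigr)\dd c,
  \]
  where the integrand is $0$ if $\mu_c=0$.
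  The conditional expectation of the integrand given $f$ is
  \[
    \mu_c\Lambda(1/\mu_c)=\int_1^\infty\mu_c1_{\{s\mu_c<1\}}w(s)\dd s.
  \]
  Taking expectations and integrating over $c$ gives \eqref{eq:key2}.
\end{proof}

Both inequalities become equalities for calibrated scores in the absence of noise.

\begin{lemma}\label{lem:free}
  Suppose that $Y$ is a function of $X$.
  Suppose also that, for each $y$, $A_y:=A(X,y)$ is calibrated for $y$
  and $\Prob_y(sA_y<1)=v(s)$ for all $s\ge1$.
  Then the idealized transducer of $A$ has
  $\Delta_\phi=\int_1^\infty\Phi(v)$ and $\Expect D_F(q\,\|\,f)=\int_1^\infty vw$.
\end{lemma}

\begin{proof}
  Fix $y$ and put $h:=A_y$.
  We have $e_h=e_q=1$ on $[0,1]$, while $e_h=v$ and $e_q=0$ almost everywhere on $(1,\infty)$.
  So the formula for $\Delta_\phi$ follows from Lemma~\ref{lem:rank}.

  The same lemma shows that $s\epsilon+\Prob(p>\epsilon)/\pi\ge K_h(s)$, with equality for $\epsilon=e_h(s)$.
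  Hence $K=K_h$, and $e(s)=e_h(s)$ for almost all $s$.
  For such $s$, $sh\le1$ implies $p\le e(s)$, that is, $sf\le1$.
  Thus $f\le h$, and since both have mean $\pi$, $f=h$ almost surely.
  Therefore
  \[
    \Expect\bigl(fF(q/f)\bigr)=\Expect\bigl(hF(\omega/h)\bigr)=\Expect\bigl(h\Lambda(1/h)\bigr)
    =\pi\Expect_y\Lambda(1/h)=\pi\int_1^\infty vw.
  \]
  It remains to sum over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  (a) Every valid system has $\Expect p^Y=\frac12$ and $\Prob(Y\in\Gamma^\epsilon)=1-\epsilon$,
  which gives the claims about OF and OE.
  Lemma~\ref{lem:cal} gives $d\ge0$.
  By Lemma~\ref{lem:rank}, $\Expect|\Gamma_*^u|$ is a convex function of $u\in[0,1]$ with values in $[0,|\YY|]$,
  and $\Expect|\Gamma^u|$ is nonincreasing in $u$.
  Hence
  \[
    d(u)\ge\bigl(d(\epsilon)-(\epsilon-u)|\YY|/\epsilon\bigr)^+,\qquad u\in[0,\epsilon].
  \]
  Integrating and using $d(\epsilon)\le|\YY|$, we get $\Delta\ge\epsilon\,d(\epsilon)^2/(2|\YY|)$.

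  (b) Put $v:=\sum_y\pi_yv_y$.
  Summing \eqref{eq:key1} over $y$ and using the convexity of $\Phi$ gives $\int_1^\infty\Phi(v)\le\Delta_\phi$.
  Summing \eqref{eq:key2} gives $\Expect D_F(q\,\|\,f)\le\int_1^\infty vw$.

  (c) Any $v$ in \eqref{eq:psi} is the almost everywhere limit of smaller functions
  of the form $s\mapsto\Prob(\sigma>s)$, where $\sigma\ge1$ takes finitely many values.
  By Fatou's lemma, it suffices to realize each function of this form as the $v$ of Lemma~\ref{lem:free}.

  Let $Y$ be uniform on a set of $M\ge\max(2,\Expect\sigma)$ labels.
  Given $Y$, generate independent scores $A_y$ as follows.
  The score $A_Y$ is distributed as $1/\sigma$.
  For $y\ne Y$, the score $A_y$ equals $1/s$ with probability $(s-1)\Prob(\sigma=s)/(M-1)$,
  for each value $s$ of $\sigma$, and equals $0$ with the remaining probability.
  By Bayes's formula $\Prob(Y=y\mid A_y)=A_y$.
  Set $X:=((A_y)_{y\in\YY},Y)$ and $A(X,y):=A_y$.
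  Then Lemma~\ref{lem:free} applies with $v(s)=\Prob(\sigma>s)$.
\end{proof}

\begin{corollary}\label{cor:VPF}
  For any object space, the following are equivalent for an idealized conformity measure $A$:
  it is S-optimal; it is OF-optimal; it is N-optimal for all $\epsilon$; it is OE-optimal for all $\epsilon$;
  for each $y$, $Q(y\mid X)$ is almost surely a nondecreasing function of $A(X,y)$.
\end{corollary}

\begin{proof}
  By (a), each of the first four properties is equivalent to $\Delta=0$.
  If $\Delta=0$, then (b) for total variation gives $q_y=f_y$ almost surely.
  By Fubini's theorem this also holds almost surely for some fixed value of $\tau$,
  and for fixed $\tau$ the variable $f_y$ is a nondecreasing function of $A(X,y)$.
  Conversely, under the last property,
  \[
    \pi_y\Expect p^y=\Expect\bigl(q_y\,\chi(A(X,y),A(X',y))\bigr)=\tfrac12\Expect\min(q_y,q'_y).
  \]
  The benchmark has that property too, so $\Delta=0$.
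\end{proof}

If $\XX$ is finite and $Q$ has full support, the last property says that $A$ refines $Q(y\mid x)$ for each $y$.
In that case Corollary~\ref{cor:VPF} is Theorem~1 of \cite{VPF}.

\begin{remark}
  Consider a finite decision problem with losses $L(b,y)\in[0,1]$,
  and choose the decision $b$ that minimizes $\sum_yf_yL(b,y)$.
  Its conditional expected loss exceeds that of the Bayes decision by at most $\sum_y|q_y-f_y|$.
  So its expected regret is at most $2\sqrt{2\Delta/3}$, in all such problems simultaneously.
\end{remark}

\begin{remark}
  Criteria that are not convex, such as $\phi=\ln$ (the geometric mean), are also covered if $\phi'\ge c>0$.
  Then $\int d\dd\phi\ge c\Delta$, and Table~\ref{tab:psi} applies.
  We do not claim that the resulting bounds are exact.
\end{remark}

\section{Consequences for probabilistic predictors}
\label{sec:loss}

A probability vector $P$ on $\YY$ suffers the log loss $-\ln P_Y$
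and the Brier loss $\sum_y(1_{\{Y=y\}}-P_y)^2$.
The \emph{excess loss} of a predictor is its expected loss minus that of $q$.
We use the index $\beta=1$ for the log loss and $\beta=2$ for the Brier loss,
and write $\psi_{\beta,\phi}$ for \eqref{eq:psi} with $w(s)=s^{-\beta}$.
For the S criterion these are the first and last rows of Table~\ref{tab:psi}.

The \emph{normalization} of a nonzero vector $h\in[0,1]^{\YY}$ is $h/\sum_yh_y$ if $\beta=1$,
and is the Euclidean projection of $h$ onto the probability simplex if $\beta=2$.
Put
\[
  \delta_1(a,b):=a\ln(a/b)-a+b,\qquad\delta_2(a,b):=(a-b)^2.
\]
If $h$ is a function of $(T,X)$, then
\begin{equation}\label{eq:norm}
  \text{excess loss of the normalization of $h$}\ \le\ \sum_y\Expect\delta_\beta(q_y,h_y).
\end{equation}
For $\beta=1$ this follows from $\ln\sum_yh_y\le\sum_yh_y-1$.
For $\beta=2$ it holds because the projection does not increase the distance to $q$.

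\begin{theorem}\label{thm:loss}
  Let $\beta\in\{1,2\}$.
  \begin{itemize}
  \item[\rm(a)]
    For every valid system of p-values and every convex criterion $\phi$,
    the excess loss of the normalization of $f$ is at most
    $\sum_y\Expect\delta_\beta(q_y,f_y)\le\psi_{\beta,\phi}(\Delta_\phi)$.
  \item[\rm(b)]
    Let $\phi(p)=p^r$ with $r\ge1$, and let $t,\gamma>0$.
    There are $\XX$, $\YY$, $Q$, and an idealized transducer with $\Delta_\phi\le t$
    such that every probabilistic prediction that is a function of $(p^y)_{y\in\YY}$
    has excess loss at least $\psi_{\beta,\phi}(t)-\gamma$.
    If $\beta=2$, $r=1$, and $t\le1/6$, we can take $|\YY|=2$ and $\gamma=0$.
  \end{itemize}
\end{theorem}

\begin{proof}
  (a) The normalization is defined, since $f_Y>0$ almost surely.
  For $\beta=1$, apply \eqref{eq:norm} and Theorem~\ref{thm:main} for the Kullback--Leibler divergence.
  For $\beta=2$, the equality $\Expect(q_y\mid f_y)=f_y$ gives
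  \begin{equation}\label{eq:L1}
    \Expect(q_y-f_y)^2=\Expect\bigl((q_y-f_y)(q_y-\tfrac12)\bigr)\le\tfrac12\Expect|q_y-f_y|,
  \end{equation}
  and we apply Theorem~\ref{thm:main} for total variation.

  (b) Let $\mathcal{V}$ be the set of functions
  $v(s)=\Expect\sum_iV_i1_{\{sV_i<1\}}$, $s\ge1$,
  where $V$ is a random probability vector of some fixed finite length.
  Padding $V$ with zeros or permuting its coordinates does not change $v$.
  So $\mathcal{V}$ is convex, and it contains $0$ (take $V=(1)$).

  Given $v\in\mathcal{V}$, permute the coordinates of $V$ uniformly at random, draw $Y$ from $V$,
  and set $X:=(V,Y)$ and $A(X,y):=V_y$.
  Lemma~\ref{lem:free} gives $\Delta_\phi=\int_1^\infty\Phi(v)$.
  The p-values are functions of $(V,\tau)$, and the conditional distribution of $Y$ given $(V,\tau)$ is $V$.
  Both losses are proper, so no function of the p-values has a smaller expected loss than $V$.
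  That loss is $\Expect\ln(1/V_Y)$ for $\beta=1$ and $\Expect(1-V_Y)$ for $\beta=2$,
  and in both cases it equals $\int_1^\infty v(s)s^{-\beta}\dd s$.
  The loss of $q$ is zero.

  The function \eqref{eq:vtheta} is now $v_\theta(s)=\min(1,(\theta s^{-\beta})^{1/r})$.
  The integral $\int_1^\infty\Phi(v_\theta)$ is finite
  and increases continuously from $0$ to $\infty$ with $\theta$;
  choose $\theta$ making it equal to $t$.
  By Fatou's lemma, it remains to approximate $v_\theta$ pointwise from below by elements of $\mathcal{V}$.

  We have $v_\theta(s)=\eta(s^{-2})$,
  where $\eta$ is continuous, concave, and nondecreasing on $[0,1]$, with $\eta(0)=0$ and $\eta(1)\le1$.
  The piecewise linear interpolants of $\eta$ on finer and finer grids converge to $\eta$ from below.
  Each of them is a convex combination of $0$ and finitely many functions $u\mapsto\min(1,u/b^2)$, $b\in(0,1]$.
  So it suffices to approximate $\min(1,(bs)^{-2})$ from below.

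  For every $k\ge2$ there are $k$ uniform random variables on $[0,1]$ with constant sum $k/2$.
  For $k=2$ take $U$ and $1-U$, where $U$ is uniform.
  For $k=3$ take $U$, $U^*:=U+\frac12\bmod1$, and $\frac32-U-U^*$;
  the last variable equals $1-2U$ if $U<\frac12$ and $2-2U$ otherwise.
  For larger $k$ combine pairs and triples.

  Now put $k:=\lfloor2/b\rfloor\ge2$ and $b^-:=2/k-b$.
  Since $2/(k+1)<b\le2/k$, we have $0\le b^-<b/k\le b/2$.
  Rescaling the $k$ variables above gives a probability vector whose coordinates are uniform on $[b^-,b]$.
  Its function $v$ is
  \[
    \frac{\bigl(\min(b^2,s^{-2})-(b^-)^2\bigr)^+}{b^2-(b^-)^2}.
  \]
  Let $b_0:=b$ and $b_{i+1}:=b_i^-$, stopping if $0$ is reached.
  Mix the functions obtained for $b_0,\ldots,b_{j-1}$ with weights $(b_i^2-b_{i+1}^2)/b^2$,
  and give the remaining weight to $0$.
  This shows that $(\min(b^2,s^{-2})-b_j^2)^+/b^2$ belongs to $\mathcal{V}$.
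  As $b_j\le2^{-j}$, these functions increase to $\min(1,(bs)^{-2})$, as required.

  If $\beta=2$, $r=1$, and $t\le1/6$, then $v_\theta(s)=\theta s^{-2}$ with $\theta\le1$.
  This function is realized exactly by taking $V=(U,1-U)$ with probability $\theta$ and $V=(1,0)$ otherwise.
\end{proof}

\begin{remark}\label{rem:AUC}
  Take one label and an idealized transducer whose score has AUC regret $R$
  for separating that label from the rest.
  Then $\Expect p-\Expect p_*=(1-\pi)R$.
  Lemma~\ref{lem:key}, the Cauchy--Schwarz inequality, and \eqref{eq:L1} give
  \[
    \Expect(q-f)^2\le\tfrac12\Expect|q-f|\le\sqrt{\tfrac23\pi(1-\pi)R}.
  \]
  Both inequalities are equalities in the two-label example that ends the last proof.
\end{remark}

\section{Calibration of p-values from unlabelled objects}
\label{sec:calibration}

The transformation \eqref{eq:f} depends on $Q$ only through $\pi_y$ and the distribution of $p^y$,
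and the latter can be estimated without labels.
This leads to Algorithm~\ref{alg:main}, which is the algorithm of \cite{VPF} with three changes.
The numerator is the class frequency, an option mentioned in \cite{VPF}, in place of $g_y(1)$.
The outputs are truncated.
And for the Brier loss we normalize by projection.
The first change is needed: if $\XX$ is a single point, all the $g_y$ equal $1$ on $(0,1]$,
so the numerator $g_y(1)$ would produce the uniform distribution whatever $Q$ is.

\begin{algorithm}[bt]
  \caption{Calibrated conformal transducer}
  \label{alg:main}
  \begin{algorithmic}
    \renewcommand{\algorithmicrequire}{\textbf{Input:}}
    \REQUIRE $l$ training observations, $k$ unlabelled objects, a test object, $m>1$
    \FOR{$y\in\YY$}
      \STATE set $\hat\pi_y:=|I_y|/(l+1)$
      \STATE compute \eqref{eq:real} for each unlabelled object, with independent random numbers
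      \STATE let $\hat g_y$ be the left derivative of the least concave majorant
        of the empirical distribution function of these $k$ p-values, with $\hat g_y(0):=\infty$
      \STATE compute the p-value $p^y$ of the test object by \eqref{eq:real}
      \STATE let $\hat f_y$ be $\hat\pi_y/\hat g_y(p^y)\in[0,\infty]$ truncated to $[1/m,1]$
    \ENDFOR
    \STATE output the normalization of $\hat f$
  \end{algorithmic}
\end{algorithm}

We assume that the unlabelled objects are distributed as $X$
and are independent of each other and of everything else.
Let $Z$ denote the training sequence.
The algorithm sees the distribution of the p-values given $Z$, whereas validity holds on average over $Z$.
We measure the discrepancy by
\[
  \kappa_y:=\sup_{\epsilon\in[0,1]}\bigl(\Prob(Y=y,\ p^y\le\epsilon\mid Z)-\hat\pi_y\epsilon\bigr)\ge0,
  \qquad
  \kappa:=\sum_y\Expect\kappa_y.
\]

\begin{theorem}\label{thm:alg}
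  For any label-conditional conformal transducer, any convex criterion $\phi$, and $\beta\in\{1,2\}$,
  the excess loss of Algorithm~\ref{alg:main} is at most
  \[
    \psi_{\beta,\phi}(\Delta_\phi)+c_\beta\Bigl(\kappa+\frac{|\YY|}{l+1}\Bigr)
    +\frac{2|\YY|}{\sqrt k}+\frac{|\YY|}{m^\beta},
  \]
  where $c_1:=\ln m$ and $c_2:=2$.
  Moreover:
  \begin{itemize}
  \item[\rm(i)]
    If the score of each observation is a fixed function $A$ of that observation
    (as in inductive conformal prediction, given the proper training set),
    then $\kappa\le4\sqrt{|\YY|/l}$.
  \item[\rm(ii)]
    Fix $Q$ such that no $q_y$ has an atom in $(0,1]$.
    For arbitrary conformity measures, if $\Delta\to0$ as $l\to\infty$, then $\kappa\to0$.
  \end{itemize}
\end{theorem}

\begin{proof}
  We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}:
  the uniform distance between a distribution function and its empirical version
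  based on $n$ independent observations exceeds $u$ with probability at most $2\exp(-2nu^2)$.
  In particular, the mean of this distance is at most $2/\sqrt n$.

  Fix $y$ and drop it from the notation as before.
  For $h\in[0,1]$ put
  \[
    \rho_s(h):=sq1_{\{sh\le1\}}+1_{\{sh>1\}}-\min(sq,1)\ge0.
  \]
  This equals $|sq-1|$ for $s$ between $1/q$ and $1/h$ and vanishes outside that interval.
  Direct integration gives
  \begin{equation}\label{eq:Schervish}
    \delta_\beta(q,h)=\int_1^\infty\rho_s(h)\,\beta s^{-\beta-1}\dd s.
  \end{equation}

  Let $N(\epsilon):=\Prob(p>\epsilon\mid Z)$,
  let $\hat N(\epsilon)$ be the fraction of unlabelled objects whose p-value exceeds $\epsilon$,
  and let $\xi:=\sup|N-\hat N|$.
  Let $\hat e$ be the largest minimizer of $s\hat\pi\epsilon+\hat N(\epsilon)$ over $\epsilon\in[0,1]$.
  For $1<s<m$, the switch relation shows that $s\hat f\le1$ if and only if $p\le\hat e$.
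  So, given $Z$ and the $k$ p-values, the expectation of $\rho_s(\hat f)+\min(sq,1)$ is
  the value at $\epsilon=\hat e$ of $s\Prob(Y=y,\ p\le\epsilon\mid Z)+N(\epsilon)$.
  This value is at most
  \[
    s\hat\pi\hat e+\hat N(\hat e)+s\kappa_y+\xi
    \le s\hat\pi e(s)+\hat N(e(s))+s\kappa_y+\xi.
  \]
  Here $e(s)$ is not random, $\Expect\hat\pi\le\pi+1/(l+1)$, and $\Expect\xi\le2/\sqrt k$.
  Taking expectations and using \eqref{eq:switch},
  \[
    \Expect\rho_s(\hat f)\le\Expect\rho_s(f)+s\Bigl(\Expect\kappa_y+\frac1{l+1}\Bigr)+\frac2{\sqrt k},
    \qquad1<s<m.
  \]
  For $s>m$ we have $s\hat f>1$ and so $\rho_s(\hat f)\le1$.
  Integrate as in \eqref{eq:Schervish} and sum over $y$.
  The bound then follows from \eqref{eq:norm} and Theorem~\ref{thm:loss}(a).

  (i) Let $H(u):=\Prob(Y=y,\ A(X,y)\le u)$, let $\hat H$ be its empirical version computed from $Z$,
  and let $\zeta:=\sup|H-\hat H|$.
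  Let $l_y$ be the number of training labels equal to $y$.
  Conditioning on the training labels gives
  \[
    \Expect\zeta\le\frac2l\Expect\sqrt{l_y}+\Expect\Bigl|\frac{l_y}{l}-\pi\Bigr|\le3\sqrt{\pi/l}.
  \]
  Let $p_A:=R(A(X,y))$, with the same $\tau$ as in $p$.
  By \eqref{eq:real},
  \[
    \hat\pi p\ge\frac{l}{l+1}(\pi p_A-\zeta)\ge\pi p_A-\zeta-\frac{\pi}{l+1}.
  \]
  Under $\Prob_y$, the variable $p_A$ is uniform and independent of $Z$.
  Hence $\kappa_y\le\zeta+\pi/(l+1)$.
  Summing over $y$ gives $\kappa\le3\sqrt{|\YY|/l}+1/(l+1)\le4\sqrt{|\YY|/l}$.

  (ii) Fix $\epsilon\in(0,1)$.
  Since $q$ has no atoms under $\Prob_y$, there is $s$ with $e_q(s)=\epsilon$.
  By Lemmas~\ref{lem:rank} and~\ref{lem:cal} and Theorem~\ref{thm:main}(a),
  \begin{align*}
    \Expect\bigl((sq-1)^+1_{\{p\le\epsilon\}}\bigr)
    &\le s\pi\epsilon+\Prob(p>\epsilon)-\pi K_q(s)\\
    &=\Prob(p>\epsilon)-\Prob(p_*>\epsilon)\le d(\epsilon)\to0.
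  \end{align*}
  The distribution of $q$ is fixed, so $\Prob(p\le\epsilon,\ sq>1)\to0$.
  Also,
  \[
    \Prob(Y=y,\ p\le\epsilon\mid Z)\le\pi\epsilon+\Prob(p\le\epsilon,\ sq>1\mid Z),
  \]
  and $\Expect|\hat\pi-\pi|\to0$.
  Hence $\Expect(\Prob(Y=y,\ p\le\epsilon\mid Z)-\hat\pi\epsilon)^+\to0$,
  and the same is clearly true for $\epsilon=1$.
  Applying this for $\epsilon=1/n,2/n,\ldots,1$ and using monotonicity in $\epsilon$,
  we get $\limsup\Expect\kappa_y\le1/n$ for every $n$.
\end{proof}

The assumption in (ii) is implied by the absolute continuity
assumed in the heuristic argument of \cite{VPF}, Sect.~5.
Under it, Algorithm~\ref{alg:main} turns every asymptotically S-optimal label-conditional conformal transducer
into a probabilistic predictor whose excess log or Brier loss tends to zero,
provided $k\to\infty$ and $m$ tends to infinity slowly enough.

\end{document}
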